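# The Price of Consistency for Anomaly Scores: Ties of Size 2m

Claude

*Autonomous unpublished manuscript*

## Abstract

Wyke and Urner showed that no anomaly detection method returning a set of outliers is scale invariant, rich and consistent. Detectors used in practice return scores and leave the threshold to the user. We ask how finely a score can rank the data if its threshold sets are to be consistent.

On $n\ge 18$ points, every consistent and permutation invariant score has ties, even on data whose pairwise distances are all different. Suppose the score must also put on top every group of at most $m$ points that is further from the remaining data than their diameter. Then the smallest achievable bound on the size of such ties is exactly $2m$ when $n\ge 16^{m+1}$. It lies between $m+1$ and $2m$ when $n\ge 18m$. A single-linkage score with a minimum cluster size attains $2m$. The unavoidable ties reach the upper half of the ranking and occur on a non-null set of Euclidean datasets in dimension $n-1$.

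# 1 Introduction

## 1.1 Background

The framework of Wyke and Urner [13, 14] treats an anomaly detector as a map from distances to a set of outliers. Its central axiom is Consistency: the output must survive when inliers approach each other and outliers recede from everything. The choice of a threshold counts as part of the method. Accordingly, the main examples in [13] apply different thresholding rules to one score, the distance to the nearest neighbour.

This suggests that the conflict between the axioms might disappear if the user chose the threshold. In one sense it does, since every threshold set of the nearest neighbour score is consistent. But that score has two defects. Mutual nearest neighbours always receive the same value, so some numbers of outliers cannot be obtained. Also, two anomalies placed side by side hide each other.

Each defect has an obvious repair: break ties using further neighbours, or use the $m$-th neighbour. We show that no permutation invariant repair of the first defect preserves Consistency. Any such repair of the second that preserves Consistency makes the first worse.

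## 1.2 Organization

- Section 2 discusses earlier work.
- Section 3 states the axioms for scores, proves the lower bounds, and gives the matching construction.
- Section 4 lists what remains open.

## 1.3 Theory

We carry the five axioms of [13] over to scores, and extend Exile from one point to groups of at most $m$ points. Theorem 1 shows that Consistency, Permutation Invariance and this form of Exile force a tie of $m+1$ points when $n\ge18m$, and of $2m$ points when $n\ge16^{m+1}$. It assumes neither Scale Invariance nor any continuity. Theorem 10 gives a score that satisfies all five axioms and ties at most $2m$ points when distances are distinct.

For a user who wants to flag a given number of points, the consequence is as follows. When $n\ge16^{m+1}$ and distances are distinct, the axioms allow every such request to be met up to an error of $m$ points, and no smaller error can be guaranteed.

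# 2 Related Work

## 2.1 Axiomatic analysis

The closest work is the thesis of Wyke [13] and its conference version [14], which adapt Kleinberg's impossibility theorem for clustering [5]. Their axioms concern a single output set, so the question of ties does not arise there. Other axioms for anomaly scores compare datasets that differ in one feature, such as the size or isolation of a group [7, 12].

In clustering, Kleinberg's theorem can be avoided by fixing the number of clusters [15] or by returning a hierarchy [2, 6]. Our consistency axiom for scores is the counterpart of the axiom of Kuroda, Dreveton, Grossglauser and Thiran [6] for hierarchies. They observe that permutation invariance forces non-binary merges on symmetric inputs. On inputs with distinct distances, however, single linkage satisfies their axioms and offers every number of clusters. Our results show that anomaly detection behaves differently, because resolution is lost even on inputs with no symmetry.

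## 2.2 Scores and techniques

The score attaining our bound is not new. It is the scale at which a point becomes noise in the HDBSCAN* hierarchy [1], with minimum cluster size $m+1$ and no density smoothing. Our contribution is its optimality. We also compare with the $m$-th neighbour score [10] and with minimum-diameter selection, as used in [3].

Three tools are borrowed. Passing to order-invariant rules by Ramsey's theorem [11] is standard, see for example [9]. Merging two inputs into a common strengthening is familiar from [5, 8]. The greedy construction of graphs of large girth is in the spirit of [4].

# 3 Theory

## 3.1 Setup

### 3.1.1 Notation and basic definitions

The data is a metric $d$ on $V=[n]$, with positive distances between distinct points. It is *generic* if its $\binom n2$ distances are distinct. We write $I^{(2)}$ for the set of pairs inside $I\subseteq V$. A pair *leaves* $I$ if exactly one of its points is in $I$.

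**Definition 1 (Score).** A *score* $\sigma$ assigns to each metric a real value for every point, higher values being more anomalous. A set $A\subseteq V$ is a *top set* of $d$ if all points of $A$ have strictly higher values than all other points. A *tie* is a set of points with equal values.

The top sets are the outputs obtainable by thresholding. They form a chain from $\emptyset$ to $V$.

**Definition 2 (Consistent transformation).** We call $d'$ an *$A$-consistent transformation* of $d$ if $d'\ge d$ on pairs meeting $A$ and $d'\le d$ on all other pairs.

### 3.1.2 Axioms for anomaly scores

1. **Scale Invariance (SI).** For $\alpha>0$, the metrics $d$ and $\alpha d$ have the same top sets.
2. **Richness (R).** Every set of at most $n/2$ points is a top set of some metric.
3. **Consistency (C).** If $A$ is a top set of $d$ and $|A|\le n/2$, then $A$ is a top set of every metric that is an $A$-consistent transformation of $d$.
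4. **Group Exile (E$_m$).** Suppose $1\le|C|\le m$ and every pair leaving $C$ is longer than every pair disjoint from $C$. Then no point outside $C$ scores higher than a point of $C$.
5. **Permutation Invariance (PI).** Relabelling the points relabels the top sets accordingly.

Axiom (C) holds whenever each fixed threshold gives a consistent method in the sense of [13], but it also allows the threshold to move. Axiom (E$_1$) says that any threshold that flags something flags the exile point.

## 3.2 Relationships between the Axioms

### 3.2.1 (C), (PI) and (E$_m$) force large ties

**Theorem 1.** *Let $m\geq1$, and let $\sigma$ satisfy (C), (PI) and (E$_m$).*

*(a) If $n\ge18m$, some generic metric has a tie of $m+1$ points with fewer than $9m$ points above it.*

*(b) If $n\ge16^{m+1}$, some generic metric has a tie of $2m$ points with fewer than $8\cdot16^m$ points above it.*

*In both cases, the Euclidean metrics with this property do not form a Lebesgue null subset of $\mathbb R^{\binom n2}$.*

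**Theorem 2.** *For $n\ge18$, the conclusions of Theorem 1(a) with $m=1$ hold for every score satisfying (C) and (PI).*

The proofs use the axioms only on generic Euclidean metrics. We read the ranking from its normal end, so that points become inliers a few at a time. If ties are small, a tight group must eventually be split. This produces an outlier with short distances to some inliers. We transfer that situation to a new dataset and split again, gaining more short distances each time. In the end a group that is close to almost everything ranks above points that are far from almost everything, which is impossible.

Sections 3.2.2–3.2.6 argue by contradiction. We fix positive integers $s\le K\le n/2$ and assume:

> **(∗)** For almost every Euclidean metric, every tie with fewer than $K$ points above it has at most $s$ points.

For part (a) we take $s=m$ and $K=9s$. For part (b) we take $s=2m-1$ and $K=32\cdot4^s=8\cdot16^m$.

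### 3.2.2 Reduction to orders

A *table* is an injective function $w:V^{(2)}\to\mathbb R$.

**Lemma 3.** *One can assign to every table a chain of sets of size at most $K$, again called top sets, with the following properties.*

- *(F1) The chain depends only on the order of the values, and respects relabelling.*
- *(F2) A top set $A$ remains a top set under $A$-consistent transformations.*
- *(F3) The chain starts at $\emptyset$ and grows by at most $s$ points per step. Any $s$ consecutive integers in $[0,K]$ include the size of a top set.*
- *(F4) If $C$ satisfies the hypothesis of (E$_m$), every top set of size at least $|C|$ contains $C$.*

*Proof.* Any assignment of distances from the interval $(1,1+\frac1{5n})$ is Euclidean. Indeed, its Gram matrix based at one point differs by less than $\frac1{2n}$ in each entry from that of the unit simplex, whose eigenvalues are at least $\frac12$.

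Draw countably many independent uniform numbers from this interval. Almost surely they are distinct, and the tie bound of (∗) holds for all generic metrics formed from them. Fix such an outcome.

Colour each $\binom n2$-element set of these numbers by recording, for every ordering of the pairs, the top sets of the resulting metric. There are finitely many colours. By the infinite Ramsey theorem, some infinite set $\Lambda$ has all its $\binom n2$-element subsets of one colour.

Give a table the top sets of size at most $K$ of any $\Lambda$-valued metric with the same order. Then (F1), (F3) and (F4) follow from (PI), (∗) and (E$_m$). For (F2), embed the values of both tables into $\Lambda$ by a single increasing map and apply (C). □

Until the end of Section 3.2.6, top sets are those of Lemma 3, and their complements are called *inlier sets*.

### 3.2.3 Comparing datasets

A *pattern* on $S\subseteq V$ is any function $\varphi:S^{(2)}\to\mathbb R$. A table $w$ *refines* $\varphi$ if $\varphi(e)<\varphi(e')$ implies $w(e)<w(e')$. A set $I\subseteq S$ is *admissible* for $\varphi$ if it is an inlier set of some table refining $\varphi$.

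Admissibility is preserved by relabelling, by strictly increasing changes of scale, and by restricting $\varphi$ to a smaller set containing $I$. The admissible sets of a table are its inlier sets.

**Lemma 4.** *Let $I$ be admissible for a pattern $\varphi$ on $S$.*

1. *(Monotonicity) $I$ stays admissible if values in $I^{(2)}$ are lowered and other values are raised.*
2. *(Comparison) Let $J$ be admissible for $\psi$, with both patterns defined on $I\cup J$. If $\varphi<\psi$ on $J^{(2)}\setminus I^{(2)}$ and $\psi<\varphi$ on $I^{(2)}\setminus J^{(2)}$, then $I$ and $J$ are nested.*
3. *(Dominance) Let $\tau$ be an involution that exchanges a nonempty $P\subseteq I$ with a subset of $S\setminus I$ and fixes all other points. Then $\varphi(\tau e)\ge\varphi(e)$ for some $e\in I^{(2)}$ meeting $P$.*
4. *(Growth) There is a chain from $I$ to $S$, growing by at most $s$ points per step, whose members other than $S$ are admissible.*

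*Proof.* Let $w$ witness admissibility. By (F2), we may assume that the pairs not inside $S$ are the longest. By (F1), we may then replace $w$ on $S^{(2)}$ by $\varphi+\varepsilon w$, for any $\varepsilon>0$, keeping the other pairs above all values in use.

(1) Let $\varphi'$ be the new pattern. For small $\varepsilon$, the values $\varphi'+\varepsilon w$ are distinct and refine $\varphi'$. Apply (F2).

(2) Choose witnesses so close to $\varphi$ and $\psi$ that the strict inequalities persist. Take a table that lies below both on $I^{(2)}\cap J^{(2)}$, between them on the symmetric difference, and above both elsewhere. By (F2), it has both $I$ and $J$ as inlier sets.

(3) Otherwise (2) applies to $\psi=\varphi\circ\tau$ and $J=\tau I$, but $I$ and $\tau I$ are not nested.

(4) Raise the pairs disjoint from $S$ above all others. Now exchanging a point outside $S$ for a point of $S$ shortens its pair with every third point. By (3), an inlier set not contained in $S$ must contain $S$. Intersect the chain of inlier sets from $I$ to $V$ with $S$. □

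We will twice use Comparison in the following form.

**Lemma 5 (Exchange).** *Let $I$ be admissible for $\varphi$, let $u\notin I$ be in the domain of $\varphi$, and let $\emptyset\ne D\subseteq I$. Let $J$ be admissible for $\psi$, let $z\in J$, and let $D'$ be a subset of the domain of $\psi$ disjoint from $J$. Then there is no bijection $\pi:J\cup D'\to I\cup\{u\}$ with $\pi z=u$ and $\pi D'=D$ such that*

- *$\psi(e)>\varphi(\pi e)$ for all pairs $e$ in $J$ that contain $z$, and*
- *$\psi(e)<\varphi(\pi e)$ for all pairs $e$ in $(J\setminus\{z\})\cup D'$ that meet $D'$.*

*Proof.* After relabelling by $\pi$, Comparison would make $I$ and $(I\setminus D)\cup\{u\}$ nested. □

Axiom (E$_m$) speaks about one group. Small ties extend it approximately to several.

**Lemma 6.** *Let $V$ be the disjoint union of $X,C_1,\dots,C_t,R$, with $1\le|C_i|\le m$ and $|V\setminus R|+(t+1)s\le K$. Suppose that in the table $w$, every pair that is inside neither $R$ nor a single $C_i$ is longer than all pairs inside $R$. Then some top set contains $V\setminus R$ and has fewer than $|V\setminus R|+(t+1)s$ points.*

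*Proof.* By (F2), it suffices to prove the claim after lowering pairs that meet $V\setminus R$. We use induction on $t$.

For $t=0$, lower them so that pairs inside $R$ are shortest, pairs leaving $X$ come next, and pairs inside $X$ are longest. By Dominance, a top set with size in $[|X|,|X|+s)$ contains $X$.

For $t\ge1$, make the pairs inside the groups the shortest and the pairs leaving $C_t$ the longest, preserving the hypothesis. Call this table $w'$. Obtain $w''$ by raising the pairs inside $C_t$ above all others. The induction hypothesis, with $X\cup C_t$ in place of $X$, gives a top set $O''\supseteq V\setminus R$ of $w''$ with $|O''|<|V\setminus R|+ts$.

Choose a top set $O$ of $w'$ with $|O''|\le|O|<|O''|+s$. By (F4) it contains $C_t$, so by (F2) it is also a top set of $w''$. Hence $O\supseteq O''$. □

### 3.2.4 Accumulating short distances

Consider the table $w(ij)=n\max(i,j)+\min(i,j)$. By Dominance, its inlier sets are initial segments of $[n]$. Fix one, $M=[n-q]$, with $K-s<q\le K$. The pairs inside $M$ are the shortest in this table. By (F1) and (F2), **$M$ is an inlier set of every table in which the pairs inside $M$ are the shortest.**

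Let $G$ be a graph on a nonempty set $U\subseteq V\setminus M$, and let $Y\subseteq M$. The remaining points, $B=V\setminus(M\cup U)$, are called *probes*. Define the pattern $\varphi_{G,Y}$ on $V$ as follows.

| Value | Pairs |
|---|---|
| 0 | inside $M$ |
| 1 | edges of $G$; between $U$ and $Y$ |
| 2 | inside $B$; between $B$ and $M\setminus Y$ |
| 3 | non-edges inside $U$; between $U$ and $M\setminus Y$ |
| 4 | between $B$ and $U\cup Y$ |

**Definition 3.** The pair $(G,Y)$ is *blocked* if $M\cup B_1$ is admissible for $\varphi_{G,Y}$ for some $B_1\subseteq B$ with $s\le|B_1|<2s$.

Thus $(G,Y)$ is blocked when $s$ probes can become inliers before any vertex of $G$ does.

**Lemma 7.** *Suppose $(G,Y)$ is not blocked. Let $\psi$ equal $\varphi_{G,Y}$ on pairs disjoint from $U$, and satisfy $0<\psi\le\varphi_{G,Y}$ on the other pairs. Then $\psi$ has an admissible set $J_0\supseteq M$ with $|J_0|\le|M|+2s-1$ and $1\le|J_0\cap U|\le s$.*

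*Proof.* Refine $\psi$ to a table, and follow its inlier sets upwards from $M$. Let $J_0$ be the first that meets $U$. If an earlier one contained at least $s$ probes, the first such set would show, by Monotonicity, that $(G,Y)$ is blocked. The bounds now follow from (F3). □

**Definition 4.** The graph $G$ is *$\delta$-thin* if every nonempty set of at most $s$ vertices contains a vertex with at most $\delta$ neighbours in that set. It is *$\delta$-spreading* if every chain from $\emptyset$ to $U$ that grows by at most $s$ vertices per step has a member $W$, with $|W|\ge2s$, such that some vertex outside $W$ has at least $\delta$ neighbours in $W$.

The next lemma is the main step.

**Lemma 8.** *Let $G$ on $U$ be $\delta$-spreading and let $G'$ on $U'$ be $\delta'$-thin, with $|U|+|U'|+2s\le q$. Let $Y,Y'\subseteq M$ satisfy*
$$|Y'|\le|Y|+1\qquad\text{and}\qquad|Y'|+\delta'\le|Y|+\delta .$$
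*If $(G,Y)$ is blocked, then so is $(G',Y')$.*

*Proof.* We construct an outlier for the first pattern and an inlier for the second, and apply Exchange.

*The outlier.* Let $B_1$ show that $(G,Y)$ is blocked, and let $\varphi$ be the restriction of $\varphi_{G,Y}$ to $M\cup B_1\cup U$. By Growth and spreading, there is an admissible set
$$I=M\cup B_1\cup W,\qquad W\subsetneq U,\quad |W|\ge2s,$$
and a vertex $u\in U\setminus W$ whose set $N$ of neighbours in $W$ has size at least $\delta$.

*The inlier.* Suppose $(G',Y')$ is not blocked, and let $B'$ be its set of probes. Take $J_0$ from Lemma 7 for $\varphi_{G',Y'}$, and put $C=J_0\cap U'$. Choose $z\in C$ whose set $N'$ of neighbours in $C$ has size at most $\delta'$.

Restrict $\varphi_{G',Y'}$ to $S=M\cup B'\cup C$, and raise the pairs between $z$ and $B'\setminus J_0$ to 5. Call the result $\psi$. The set $J_0$ is still admissible, and $|J_0|\le|I|<|S|$ by the bound on $q$. Growth gives an admissible $J\supseteq J_0$ with $|I|-s<|J|\le|I|$.

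*The bijection.* Choose $D\subseteq B_1$ and $D'\subseteq S\setminus J$, both of size $|I|-|J|+1\in[1,s]$. The set $D'$ consists of probes. We have
$$|Y'\cup N'|\le|Y\cup N|,\qquad |Y'\cup(C\setminus\{z\})|\le|Y|+s\le|Y\cup W|,$$
and
$$|J\setminus J_0|\ \ge\ |B_1\setminus D|+|W|-2s+2\ \ge\ |B_1\setminus D|.$$
Hence there is a bijection $\pi:J\cup D'\to I\cup\{u\}$, with $\pi z=u$ and $\pi D'=D$, such that:

- (i) $\pi$ maps $Y'\cup N'$ into $Y\cup N$;
- (ii) $\pi$ maps $Y'\cup(C\setminus\{z\})$ into $Y\cup W$;
- (iii) every point of $B_1\setminus D$ is the image of a point of $J\setminus J_0$.

These requirements are compatible. The sets in (i) are contained in those in (ii), which are disjoint from those in (iii).

*The inequalities.* Let $e=\{z,t\}$ with $t\in J\setminus\{z\}$.

- If $\psi(e)=1$, then $\varphi(\pi e)=1$ by (i).
- If $\psi(e)\in\{3,4\}$, then $t\in J_0$. By (iii), $\pi t\in M\cup W$, so $\varphi(\pi e)\le3$.
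- If $\psi(e)=5$, then $\varphi(\pi e)\le4$.

Now let $e$ be a pair in $(J\setminus\{z\})\cup D'$ that meets $D'$. Either $\psi(e)=2\le\varphi(\pi e)$, or $\psi(e)=4=\varphi(\pi e)$ by (ii).

Replace the values $1,2,3,4$ of $\psi$ by $1.1,\ 1.9,\ 3.1,\ 3.9$. This increasing change of scale gives all the strict inequalities of Lemma 5, a contradiction. □

Let $\mathsf{Cl}$ be the complete graph on $3s$ vertices. It is $(s-1)$-thin. It is also $s$-spreading, since every chain in Definition 4 has a member with $2s\le|W|<3s$.

**Lemma 9.** *The pair $(\mathsf{Cl},\emptyset)$ is not blocked.*

*Proof.* Both choices of parameters give $q\ge8s$. If $(\mathsf{Cl},\emptyset)$ were blocked, Lemma 8 would let us enlarge $Y$ one point at a time, so $(\mathsf{Cl},M)$ would be blocked. In the resulting admissible set $M\cup B_1$, every pair meeting $B_1$ has value 2 or 4. Exchanging $B_1$ with equally many vertices of $\mathsf{Cl}$ turns all these values into 1. This contradicts Dominance. □

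### 3.2.5 Ties of size $m+1$

*Proof of Theorem 1(a).* Here $s=m$ and $q>8s$. By Lemmas 9 and 7, the pattern $\varphi_{\mathsf{Cl},\emptyset}$ has an admissible set $J_0$ with $|V\setminus J_0|>6s$ such that $C=J_0\cap U$ has between 1 and $m$ points.

Raise all pairs meeting $X=U\setminus C$ to 5, and take a refining table for which $J_0$ is an inlier set. Lemma 6, with the single group $C$ and $R=M\cup B$, gives a top set $O\supseteq U$ with $|O|<5s$. The larger top set $V\setminus J_0$ must contain $O$. But it misses $C$, so (∗) is false. □

*Proof of Theorem 2.* Take $m=s=1$ and $K=9$. Axiom (E$_1$) entered the proof only through (F4). When $s=1$, every table has a top set of size one. If there is an exile point, Dominance forces this set to consist of it. The proof of Dominance did not use (F4). So (F4) holds, and the preceding proof applies. □

### 3.2.6 Ties of size $2m$

*Proof of Theorem 1(b).* Here $s=2m-1$ and $q\ge30\cdot4^s+2s$. We contradict Lemma 9 in three steps.

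**Step 1: a short pair is cut.** We find a table $w$, an inlier set $I$ with $3s\le|V\setminus I|\le11s$, points $u\notin I$ and $v\in I$, and a set $D_0\subseteq I\setminus\{v\}$ of size $s$, such that
$$w(e)>w(uv)\quad\text{for every pair } e \text{ meeting } D_0. \tag{1}$$

Split $V$ into sets $X,P,C_1,C_2,R$ with $|X|=3s$, $|P|=4s$ and $|C_1|=|C_2|=m$. Fix a pair $e_0$ joining $C_1$ to $C_2$. Let $w$ refine the following pattern.

| Value | Pairs |
|---|---|
| 0 | inside $C_1$ or inside $C_2$ |
| 1 | inside $R$ |
| 2 | $e_0$ |
| 3 | other pairs inside $R\cup P$ |
| 4 | other pairs disjoint from $X$ |
| 5 | leaving $X$ |
| 6 | inside $X$ |

Lemma 6, with $X\cup P$ as its first set, gives a top set of size at most $11s$ that contains $C_1\cup C_2$. Let $A$ be the smallest top set meeting $C_1\cup C_2$, so that $|A|\le11s$. Since $s<2m$, it does not contain all of $C_1\cup C_2$. By Dominance, it contains $X$. Put $I=V\setminus A$.

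If $A$ splits some $C_i$, take $u\in C_i\cap A$, $v\in C_i\setminus A$ and $D_0\subseteq R\setminus A$. Then (1) holds.

Otherwise $A$ contains one group and misses the other. Let $u\in A$ and $v\notin A$ be the ends of $e_0$. Consider the table obtained by raising $e_0$ into the pairs of value 4. The set $A$ is still a top set. Lemma 6, now with $R\cup P$ as its last set, gives a top set $O\supseteq X\cup C_1\cup C_2$ with fewer than $3s$ further points. As $A$ misses a group, $A\subseteq O$. So $P\setminus A$ contains a set $D_0$ of size $s$, and (1) holds for the original table $w$.

**Step 2: a path is blocked.** Let $\mathsf{Pa}$ be the path on $U=\{p_1,\dots,p_{3s}\}$, in this order. Suppose $(\mathsf{Pa},\emptyset)$ is not blocked.

Put $\mu_j=2+j/(3s+1)$ for $0\le j\le3s$. Obtain $\psi$ from $\varphi_{\mathsf{Pa},\emptyset}$ as follows. Each pair that meets $U$ and is not an edge of the path is lowered to $\mu_j$, where $j$ is the largest index of a path vertex in the pair.

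Take $J_0$ from Lemma 7, and let $z=p_i$ be the last vertex of $C=J_0\cap U$. Restrict $\psi$ to $S=M\cup B\cup C$. The bounds in Step 1 give $|J_0|\le|I|<|S|$. By Growth, there is an admissible $J\supseteq J_0$ with $|I|-s<|J|\le|I|$.

Choose $D\subseteq D_0$ and $D'\subseteq S\setminus J$ of size $|I|-|J|+1$. Choose a bijection $\pi:J\cup D'\to I\cup\{u\}$ with $\pi z=u$ and $\pi D'=D$. If $z$ has a neighbour in $C$, necessarily $p_{i-1}$, require also that $\pi p_{i-1}=v$.

Rescale $w$ increasingly to a table $\varphi$ in which $\varphi(uv)<1$ and all larger values lie in $(\mu_{i-1},\mu_i)$. A pair $e$ in $J$ containing $z$ either has $\psi(e)=\mu_i$, or has $\psi(e)=1$ and is mapped to $uv$. In both cases $\psi(e)>\varphi(\pi e)$. A pair $e$ in $(J\setminus\{z\})\cup D'$ meeting $D'$ has $\psi(e)\le\mu_{i-1}<\varphi(\pi e)$, by (1). This contradicts Lemma 5. Hence $(\mathsf{Pa},\emptyset)$ is blocked.

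**Step 3: from the path to the clique.** Let $H$ be edge-maximal among graphs on $\nu=15\cdot4^s$ vertices with maximum degree at most 5 and no cycle of length at most $s$. Any set of at most $s$ vertices induces a forest, so $H$ is 1-thin.

By maximality, any two vertices of degree less than 5 are within distance $s$. There are therefore at most $1+5(4^s-1)/3\le2\cdot4^s$ such vertices. So the number of edges of $H$ is at least
$$\tfrac52\cdot13\cdot4^s>2\nu+\tfrac{15}2s .$$

We claim that $H$ is 2-spreading. Suppose a chain shows otherwise, and let $W$ be its first member with at least $2s$ vertices. Fewer than $\frac{15}2s$ edges lie inside $W$. Each later step adds a set inducing a forest, which accounts for at most $\nu$ edges in total. Each vertex added later has at most one neighbour in the preceding member of the chain, which accounts for at most $\nu$ more. This contradicts the edge count.

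The path is 1-spreading, and $2\nu+2s\le q$. Lemma 8 now shows, in turn, that the following are blocked:

- $(H,\emptyset)$, using $\delta=\delta'=1$;
- $(H,Y)$ for $|Y|=1,\dots,s$, using $\delta=2$ and $\delta'=1$;
- $(\mathsf{Cl},\emptyset)$, using $|Y|=s$, $\delta=2$ and $\delta'=s-1$.

This contradicts Lemma 9, so (∗) is false. □

### 3.2.7 All five axioms with ties of size at most $2m$

We return to metrics and to Definition 1. Let $\Gamma_r$ be the graph of pairs at distance at most $r$, and define
$$\mathsf{link}_m(x)=\min\{r:\text{the component of }x\text{ in }\Gamma_r\text{ has more than }m\text{ points}\}.$$
For $m=1$, this is the nearest neighbour score $\mathsf{snn}$ of [13].

**Theorem 10.** *For $n\ge2m+1$, the score $\mathsf{link}_m$ satisfies (SI), (R), (C), (PI) and (E$_m$). On generic metrics, its ties have at most $2m$ points.*

*Proof.* (SI) and (PI) are immediate. For (R), give length 2 to the pairs meeting $A$ and length 1 to the others. Since $|V\setminus A|>m$, the set $A$ is a top set.

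For (E$_m$), let $r$ be the diameter of $V\setminus C$. In $\Gamma_r$, the set $V\setminus C$ is a component with more than $m$ points. All other components lie in $C$, so $C$ is a top set.

For (C), let $A\ne V$ be a top set and let $r$ be the largest score outside $A$. Then $V\setminus A$ is the union of the components of $\Gamma_r$ with more than $m$ points. An $A$-consistent transformation can only add edges inside $V\setminus A$ and delete edges meeting $A$. So this union does not change.

Finally, on a generic metric at most one edge enters $\Gamma_r$ at any value $r$. The points with score $r$ lie in the two components that this edge joins. Only components with at most $m$ points contribute, giving at most $2m$ points. □

### 3.2.8 Dropping a requirement

**Remark 1 (Without Consistency).** Let $n\geq 2m+1$. The score $\mathsf{knn}_m$ ranks points by the distance to their $m$-th nearest neighbour, and then lexicographically by their sorted lists of distances. It has no ties on generic metrics. It satisfies (SI) and (PI), and satisfies (R) by the metric used above. It satisfies (E$_m$) because each point of an exiled group has one of its $m$ nearest neighbours outside the group.

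**Remark 2 (Without Permutation Invariance).** For $m=1$ and $4\mid n$, ties can be avoided. Split $V$ into two fixed halves, and each half into fixed couples. Fix a reference point in each half, and compare equal distances by a fixed order on pairs.

The score $\mathsf{halves}$ selects the half containing the longest couple. Let $x_0$ be the reference point of the other half. In each selected couple, call the point further from $x_0$ the *leader*. Rank first the leaders, by decreasing length of their couples. Then rank their partners, by decreasing distance to $x_0$. Rank the other half last, in a fixed order.

An exile point is the leader of the longest couple, so (E$_1$) holds. For (C), let $A$ be a nonempty top set with $|A|\le n/2$, and apply an $A$-consistent transformation. The longest couple can only grow and the couples of the other half can only shrink, so the same half is selected. Every couple split by $A$ keeps its leader.

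If $A$ consists of leaders, their couples remain the longest in that half. Otherwise $A$ contains all leaders. Then the smaller distance to $x_0$ can only grow in couples inside $A$, and can only shrink in the split couples. In both cases $A$ remains a top set.

**Remark 3 (Without nesting).** Fix a number $k$ of outliers with $m\le k<n/2$. On a generic metric, keep the set $I$ of $n-k$ points whose distances, listed in decreasing order, are lexicographically smallest. This rule respects scaling and relabelling.

The set $I$ beats $J$ exactly when the longest pair of $I^{(2)}\triangle J^{(2)}$ lies in $J^{(2)}$. Consistent transformations between generic metrics preserve this. Moreover, $I$ has minimum diameter, so it avoids every exiled group of at most $m$ points. Thus each such $k$ is attainable by itself. The obstruction in Theorem 1 comes from asking one score to serve all $k$.

| | (SI) | (R) | (C) | (PI) | Exile | Ties on generic data |
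|---|---|---|---|---|---|---|
| $\mathsf{link}_m$ | ✔ | ✔ | ✔ | ✔ | (E$_m$) | at most $2m$ points |
| $\mathsf{snn}$ | ✔ | ✔ | ✔ | ✔ | (E$_1$) | at most 2 points |
| $\mathsf{knn}_m$ | ✔ | ✔ | ✗ | ✔ | (E$_m$) | none |
| $\mathsf{halves}$ | ✔ | ✗ | ✔ | ✗ | (E$_1$) | none |

*Table 3.1: Summary of scores, for $n\ge18m$ divisible by 4.*

# 4 Conclusion

Leaving the threshold to the user reconciles the five axioms, at the cost of ties. For $n\ge16^{m+1}$, protection against exiled groups of $m$ points costs ties of exactly $2m$ points in the worst case, and single linkage with a minimum cluster size is optimal.

Three questions remain open. For $18m\le n<16^{m+1}$, we have located the optimum only between $m+1$ and $2m$. Our lower bounds use nearly equilateral datasets, so they do not cover scores defined only in a fixed low dimension. For the same reason, they do not give ties growing with $m$ under a weaker Exile axiom that requires separation by a large multiple of the diameter.
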